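# Which Criteria Admit a Time-Consistent Reformulation? A Dichotomy for Markets with Independent Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The game-theoretic strategy of a mean-variance (MV) insurer with independent gains solves a standard control problem with a forward auxiliary process. We determine all criteria with this property. Time is discrete, and in each period the insurer picks a gain from an arbitrary finite menu. Her criterion is a continuous, law-invariant certainty equivalent for which cash is desirable and can offset any risk. We prove that a reformulation valid for all menus exists if and only if the criterion is an expected utility or is additive over independent sums. For square-integrable wealth, this leaves exactly expected utility and MV. These criteria are also the only ones for which the equilibrium maximizes a continuous menu-independent objective, for which constraints never raise the equilibrium value, or for which this value is stable under changes of premiums. For smooth criteria in continuous-time jump markets, we show that constraints can raise the equilibrium value unless the same dichotomy holds on infinitely divisible laws.

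## 1 Introduction

An insurer whose objective is not an expected utility will in general wish to revise her plans. Following Strotz (1955), the usual response is to look for an equilibrium of the game among her successive selves; see Basak and Chabakauri (2010), Björk and Murgoci (2014) and Björk et al. (2017). An equilibrium is not defined as the optimum of anything. It can be improved by a constraint (Bensoussan et al., 2019), and its value can jump when the data are perturbed (Peleg and Yaari, 1973).

For the mean-variance (MV) criterion with deterministic coefficients, these difficulties disappear. Building on Yang (2020), Shen and Zou (2021) replace the conditional expectation in the variance by an auxiliary process that runs forward in time. This gives a standard control problem whose solution agrees with the known equilibrium strategies. A similar agreement holds for the mean-quadratic variation objective (van Staden et al., 2019). Shen and Zou suggest that their device extends to other nonlinear objectives. A new time-consistent problem can always be written down, so the question is whether it still describes the original insurer. For which criteria is equilibrium behavior the solution of one standard control problem, whatever the investment and reinsurance opportunities?

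Existing results do not answer this. Björk and Murgoci (2014) attach an equivalent standard problem to every equilibrium, but its objective is built from that equilibrium. Dynamic consistency in all decision trees forces expected utility (Hammond, 1988; see also Kupper and Schachermayer, 2009), and therefore cannot explain the MV case. Mattner (1999) and Mu et al. (2024) classify criteria that are additive over independent sums, but they start from additivity or from an invariance axiom. Blackorby et al. (1973) and Gul and Pesendorfer (2005) study the rationalization of sophisticated choice in deterministic problems with changing tastes.

We answer the question for discrete-time markets with arbitrary finite menus of independent gains. Our contributions are as follows.

- For continuous, law-invariant criteria in which cash is desirable and can offset any risk, a forward reformulation exists exactly when the criterion is an expected utility or is additive (Theorem 3.1). We assume no differentiability, convexity or monotonicity in stochastic order.

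- In that setting, three other properties are each equivalent to the existence of a reformulation: the equilibrium maximizes some continuous menu-independent objective; constraints never help; and the equilibrium value does not jump. Two-period markets with finitely many outcomes suffice to test them.

- On square-integrable laws, the criteria with these properties are exactly expected utility and MV (Corollary 3.2). A single requirement thus singles out the two classical objectives of portfolio theory.

- For smooth criteria, passing to continuous time does not remove the obstruction. Unless the dichotomy holds on infinitely divisible laws, there is a jump market in which a constraint helps by a fixed amount, however fine the decision grid (Theorem 3.3). Among regular objectives of the form $\mathbb E[F(X)]+G(\mathbb E[X])$, only expected utility and MV escape (Corollary 3.4).

Section 2 gives the model and Section 3 the results. Section 4 compares them with earlier approaches, Section 5 works out an example, and Section 6 concludes. The main proofs are in Appendix A.

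## 2 The Framework

### 2.1 The Market Model

Fix a continuous weight $w\ge1$ on $\mathbb R$ with $w(x+y)\le w(x)w(y)$. Let $C_w$ be the set of continuous $f$ with $f/w$ bounded, and write $\langle f,P\rangle=\int f\,\mathrm dP$. Let $\mathcal P$ be the set of laws with $\langle w,P\rangle<\infty$, with the topology generated by the maps $\langle f,\cdot\rangle$, $f\in C_w$. The choice $w=(1+|x|)^q$, $q\ge1$, gives the Wasserstein space $\mathcal P_q$. The choice $w=e^{c|x|}$ accommodates exponential utility.

We write $P^x$ for the law $P$ shifted by the cash amount $x$. The map $P\mapsto wP$ embeds $\mathcal P$ in the finite measures with the weak topology, which gives the following standard facts. The space $\mathcal P$ is separable and metrizable, has a base of convex open sets, and contains the finitely supported laws as a dense subset. Mixing and shifting are jointly continuous, and convolution is continuous in each argument.

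A *market* consists of an initial wealth $x$ and finite nonempty *menus* $A_1,\dots,A_n\subset\mathcal P$. A strategy $u$ consists of Borel maps $u_k:\mathbb R\to A_k$. Wealth, measured in time-$n$ money, evolves by
$$X_0=x,\qquad X_k=X_{k-1}+Z_k,$$
where $Z_k$ has law $u_k(X_{k-1})$ given the past.

**Remark 2.1.** In the jump-diffusion model of Shen and Zou (2021), an investment and liability position $(\pi,L)$ held between two dates produces a gain that is independent of the past. A list of permitted positions is therefore a menu. Every law can arise if nonlinear treaties on a continuously distributed aggregate claim, with arbitrary premiums, are also on offer. A shift of a menu item is a change of its premium.

### 2.2 The Problem

**Definition 2.2.** A *criterion* is a continuous map $\Phi:\mathcal P\to\mathbb R$ such that $\Phi(\delta_x)=x$ and, for each $P$, the map $x\mapsto\Phi(P^x)$ is an increasing bijection of $\mathbb R$. It is

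- an *expected utility* if $\Phi(P)=U^{-1}(\langle U,P\rangle)$ for a strictly increasing $U\in C_w$;
- *additive* if $\Phi(P*Q)=\Phi(P)+\Phi(Q)$ for all $P,Q$;
- *cash-additive* if $\Phi(P^x)=\Phi(P)+x$ for all $P,x$.

At time $k$ with wealth $y$, the insurer's objective is
$$J(k,y;u)=\Phi\big(\mathrm{Law}(X_n\mid X_k=y)\big).$$
A strategy $u$ is an *equilibrium* if, for all $k$ and $y$, no replacement of $u_k(y)$ by another member of $A_k$ raises $J(k-1,y;u)$. Its *value* is $J(0,x;u)$. Equilibria exist by backward induction.

A *test market* has $x=0$, $n=2$ and only finitely supported laws. A *plan* $(\mu,a)$ consists of a first gain $\mu$ and a second gain $a(y)$ for each $y\in\operatorname{supp}\mu$. Its terminal law is
$$\mu\otimes a=\sum_y\mu(y)\,a(y)^y .$$
A test market is *strict* if backward induction meets no tie at time 0 or at any wealth reachable at time 1. It then has a unique equilibrium plan, whose value we denote by $V(A_1,A_2)$.

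**Problem 2.3.** Determine the criteria that have each of the following properties.

**(P1) Forward reformulation.** There are maps $\Gamma_k$ and $\Psi$ and a strictly increasing function $\varphi$, none of which depends on the menus, with the following property. Define a finite-dimensional auxiliary process and an objective by
$$Y_0=\Gamma_0(x),\qquad Y_k=\Gamma_k\big(X_{k-1},Y_{k-1},u_k(X_{k-1}),Z_k\big),\qquad \mathcal J(u)=\mathbb E[\Psi(X_n,Y_n)].$$
Then every market has an equilibrium $u^*$ that maximizes $\mathcal J$ and satisfies $\mathcal J(u^*)=\varphi(J(0,x;u^*))$.

**(P2) Rationalizability.** There is a real function $\mathcal W$ on plans, continuous under cash shifts of the gains $a(y)$, such that in each strict test market the equilibrium plan is the unique feasible maximizer of $\mathcal W$.

**(P3) Constraints never help.** For strict test markets with $A_2\subset A_2'$, we have $V(A_1,A_2)\le V(A_1,A_2')$.

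**(P4) Stability.** For each test market $(A_1,\{a_1,\dots,a_m\})$, the map $s\mapsto V(A_1,\{a_1^{s_1},\dots,a_m^{s_m}\})$, defined where the market is strict, extends continuously to $\mathbb R^m$.

Property (P1) asks for the right strategy and the right value, with no continuity requirement. Property (P2) asks only for the right strategy, and $\mathcal W$ need not be an expectation.

## 3 Main Results

### 3.1 Solution to Problem 2.3

**Theorem 3.1.** *For a criterion $\Phi$, each of (P1)–(P4) holds if and only if $\Phi$ is an expected utility or is additive. If $\Phi$ is cash-additive, each holds if and only if $\Phi$ is additive. For an additive criterion, (P1) holds with*
$$Y_0=x,\qquad Y_k=Y_{k-1}+\Phi\big(u_k(X_{k-1})\big),\qquad \mathcal J(u)=\mathbb E[Y_n].\tag{3.1}$$

*Proof.* See Appendix A.1. ∎

**Corollary 3.2.** *A criterion on $\mathcal P_q$ has any one of (P1)–(P4) if and only if it is an expected utility or has the form $\kappa_1+\sum_{2\le j\le q}c_j\kappa_j$, where $\kappa_j$ is the $j$-th cumulant. On $\mathcal P_2$, the only possibilities are*
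$$U^{-1}\big(\mathbb E[U(X)]\big)\qquad\text{and}\qquad \mathbb E[X]-\frac\theta2\,\mathbb V[X],\quad\theta\in\mathbb R .$$

*Proof.* Cumulants are additive. Conversely, let $\Phi$ be additive. We use the following theorem of Mattner (1999). On the laws with all moments, topologized by the polynomially weighted total variation norms, every continuous additive real function is a finite linear combination of cumulants.

Convergence in that topology implies convergence in $\mathcal P_q$. Hence $\Phi=\sum_{j\le m}c_j\kappa_j$ on such laws, with $c_1=1$ and $c_m\ne0$. If $m>q$, the laws $(1-i^{-m})\delta_0+i^{-m}\delta_i$ tend to $\delta_0$ in $\mathcal P_q$ as $i\to\infty$, while their values tend to $c_m\neq0$. Thus $m\le q$, and the formula extends to $\mathcal P_q$ by density. ∎

### 3.2 The Dichotomy in Continuous Time

In this subsection $\mathcal P=\mathcal P_2$. We call a criterion *smooth* if it has a local utility $D(P,z)$, in the spirit of Machina (1982), satisfying
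$$\Phi(Q)-\Phi(P)=\int_0^1\big\langle D(P+s(Q-P),\cdot),\,Q-P\big\rangle\,\mathrm ds,\qquad \langle D_z(P,\cdot),P\rangle>0 .\tag{3.2}$$
We require $D$ and its derivative $D_z$ to be jointly continuous and bounded in absolute value by $Cw(z)$, locally uniformly in $P$.

A *jump market* on $[0,T]$ has an initial wealth and finite menus $A_t$, piecewise constant and right-continuous in $t$. The members of $A_t$ are finitely supported jump intensity measures on $\mathbb R\setminus\{0\}$. A strategy is a Borel map $u(t,y)$ with values in the convex hull of $A_t$. Wealth jumps by $z$ at rate $u(t,X_{t-})(\{z\})$. A premium income common to all options can be absorbed into the initial wealth.

Let $u^{a,t,h}$ use $a$ on $[t,t+h)$ and $u$ afterwards. As in Björk et al. (2017), $u$ is an equilibrium if
$$\liminf_{h\downarrow0}\frac{J(t,y;u)-J(t,y;u^{a,t,h})}{h}\ge0\qquad\text{for all }t<T,\ y\in\mathbb R,\ a\in A_t .\tag{3.3}$$

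We also consider *grid equilibria*. Here a member of the menu is chosen at each date of a finite grid containing the breakpoints, and is held until the next date. This is a market in the sense of Section 2, so grid equilibria always exist. We do not assert existence for (3.3).

We say that *constraints help robustly* if there are $\delta>0$ and two jump markets, differing only in that $A_t'\subset A_t$, such that every equilibrium value of the smaller market exceeds every equilibrium value of the larger by at least $\delta$. This covers the solutions of (3.3) and the equilibria on all grids at once.

**Theorem 3.3.** *Let $\Phi$ be a smooth criterion on $\mathcal P_2$. Suppose that, on the infinitely divisible laws in $\mathcal P_2$, it is not additive and does not coincide with an expected utility. Then constraints help robustly.*

**Corollary 3.4.** *Let $F\in C^2$ have bounded second derivative and let $G\in C^1$. Assume $\mathbb E[F'(X)]+G'(\mathbb E[X])>0$ for all square-integrable $X$. Assume also that the objective*
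$$\mathbb E[F(X)]+G(\mathbb E[X])$$
*has a certainty equivalent $\Phi$ that is a criterion on $\mathcal P_2$. Then constraints help robustly if and only if $\Phi$ is neither an expected utility nor an MV criterion.*

*Proof.* Both results are proved in Appendix A.2. ∎

The optimal value of a fixed objective cannot rise when the feasible set shrinks. So when constraints help robustly, no menu-independent control problem reproduces the equilibrium values, in continuous time or in the limit of fine grids.

### 3.3 Economic Discussions

Theorem 3.1 says that there are only two ways for successive selves to agree. Under expected utility, a later self may respond to her wealth, and earlier selves endorse the response. Under an additive criterion, she has no reason to respond to her wealth, and earlier risks do not alter the ranking of her options. There is no intermediate case: a wealth effect for even one pair of gains forces expected utility on all of $\mathcal P$.

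Several consequences follow from Corollary 3.2.

- Mean-standard deviation, mean-semivariance and mean-CVaR criteria are cash-additive and differ from MV. They fail all four properties.
- So does the monotone MV criterion of Maccheroni et al. (2009). Indeed, MV with $\theta\ne0$ violates first-order stochastic dominance, so the only monotone criteria on $\mathcal P_2$ with these properties are expected utilities.
- On $\mathcal P_3$, one may add a multiple of the third central moment to MV. On $\mathcal P_4$, adding a nonzero multiple of the fourth central moment destroys the properties, whereas adding the fourth cumulant preserves them.

**Remark 3.5.** Necessity relies on rich menus, and a narrow model can hide the failure. On Gaussian laws, for example, the semivariance is half the variance, so mean-semivariance and MV have the same deterministic equilibria when all gains are Gaussian. Likewise, deterministic strategies in jump markets generate only infinitely divisible laws, which explains the restriction in Theorem 3.3.

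## 4 Comparison Analysis

### 4.1 Comparison with Earlier Reformulations

Shen and Zou (2021) write their auxiliary process with expected controls. Their HJB equation is that of the process driven by the controls themselves, and the two versions agree for deterministic strategies.

In our setting, the latter version is $\bar Y_n=x+\sum_k\kappa_1(u_k(X_{k-1}))$. Orthogonality of martingale increments gives
$$\mathbb E\Big[X_n-\frac\theta2(X_n-\bar Y_n)^2\Big]=x+\sum_k\mathbb E\Big[\Big(\kappa_1-\frac\theta2\kappa_2\Big)\big(u_k(X_{k-1})\big)\Big].$$
This is (3.1) for the MV criterion. On $\mathcal P_2$, their construction therefore already covers every case of (P1) outside expected utility.

The equivalent problem of Björk and Murgoci (2014) is available for many more criteria, but it changes with the menus. Theorem 3.1 shows that this dependence cannot be removed.

### 4.2 Comparison with Dynamic Consistency

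The rigidity theorems of Hammond (1988), Kupper and Schachermayer (2009) and Beiglböck et al. (2026) allow a continuation payoff to be changed on one event while all others are held fixed. Our menus are the same at every wealth level, so a change is confined to one event only if the insurer herself confines it. This leaves room for MV, and it is the main difficulty in the proof.

Part (a) below recovers the classical conclusion when that restriction is dropped. Part (b) shows that state-dependent criteria add nothing. Bensoussan et al. (2019) found helpful constraints in an MV model of this kind.

**Proposition 4.1.**

*(a) If the second menu may depend on $X_1$, then (P3) holds if and only if $\Phi$ is an expected utility.*

*(b) Suppose the insurer uses $\Phi$ at time 0, and a criterion $\Phi_y$ at time 1 with wealth $y$. Then (P3) forces $\Phi_y=\Phi$ for all $y$.*

*Proof.* (a) Sufficiency is dynamic programming. For necessity, take finitely supported $P,P',R$ with $\Phi(P)=\Phi(P')$, and let $A_1=\{p\delta_0+(1-p)\delta_1\}$. Offer only the shifted law $R^{-1}$ at wealth 1, and compare the menus $\{P\}\subset\{P,P'^{\,\varepsilon}\}$ at wealth 0. Letting $\varepsilon\downarrow0$ and exchanging $P$ with $P'$ gives
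$$\Phi(pP+(1-p)R)=\Phi(pP'+(1-p)R).$$
This extends to all laws as in Lemma A.2. Lemma A.3 with $B_1=B_2=\mathcal P$ then yields an injective $f\in C_w$ with $\langle f,P\rangle=f(\Phi(P))$.

(b) Let $P$ be finitely supported and $A_1=\{\delta_y\}$. Compare the menu $\{P^{-y},\delta_{c-y}\}$ with its two singletons. If $c>\Phi_y(P)$, then (P3) gives $c\ge\Phi(P)$. If $c<\Phi_y(P)$, it gives $c\le\Phi(P)$. Hence $\Phi_y(P)=\Phi(P)$, and density completes the proof. ∎

## 5 Numerical Studies

Let wealth after the first period be $0$ or $4$ with equal probability. In the second period the insurer may write a policy whose net gain is $4$ or $-2$ with equal probability. Put $U(x)=x-2\max(-x,0)$. Table 1 gives the time-0 value when she is free to choose, when the policy is banned, and when it is compulsory.

| Objective | Choice at wealth 0 | Choice at wealth 4 | Free | Banned | Compulsory |
|---|---|---|---|---|---|
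| $\mathbb E[U(X)]$ | decline | write | **2.5** | 2 | 2 |
| $\mathbb E[X]-0.1\,\mathbb V[X]$ | write | write | **1.7** | 1.6 | **1.7** |
| $\mathbb E[U(X)]-0.1\,\mathbb V[X]$ | decline | write | 1.425 | **1.6** | 0.7 |
| $\mathbb E[X]-0.5\sqrt{\mathbb V[X]}$ | decline | decline | 1 | 1 | **1.197** |

*Table 1: Equilibrium values. The largest value in each row is in bold.*

The third row combines the two admissible criteria, and a ban now helps. The utility term makes the insurer write the policy only when she is rich. This spreads out her conditional mean, a cost that the time-1 variance ignores. In the fourth row there is no wealth effect, but the later self overlooks diversification against the first-period risk.

## 6 Conclusions

For the criteria of Definition 2.2 and arbitrary finite menus of independent gains, the game-theoretic approach reduces to a standard control problem exactly for expected utility and additive criteria. With square-integrable wealth, these are expected utility and MV. For every other criterion, some constraint helps and the equilibrium value has a jump. In continuous time we have established the result on constraints for smooth criteria, with the dichotomy read on infinitely divisible laws. Nonsmooth criteria and the analogue of (P2) remain open there.

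## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

Write $P\sim Q$ if $\Phi(P)=\Phi(Q)$, and let $L_c=\{\Phi=c\}$. Let $e(P,c)$ be the unique $x$ with $P^x\in L_c$. Strict monotonicity in cash and continuity of $\Phi$ make $e$ jointly continuous. In particular $L_c$ is connected, being the image of $\mathcal P$ under $P\mapsto P^{e(P,c)}$. The set
$$O=\big\{(P,R):\ e(P,\Phi(R))+e(R,\Phi(P))>0\big\}$$
is open and symmetric.

The first lemma says that the time-0 self does not care how a later tie is broken.

**Lemma A.1.** *Assume (P2), (P3) or (P4). Let $\mu$, $b$ and the members of a menu $A$ be finitely supported. Suppose that at each $y\in\operatorname{supp}\mu$ the menu has a unique best element $a(y)$, and that $\Phi(b^y)\le\Phi(a(y)^y)$. Put $a'(y)=b$ where equality holds and $a'(y)=a(y)$ elsewhere. Then $\mu\otimes a\sim\mu\otimes a'$.*

*Proof.* We may assume $b\notin A$. Let $v$ and $v'$ be the values of the plans $\sigma=(\mu,a)$ and $\sigma'=(\mu,a')$. Put $A_\varepsilon=A\cup\{b^\varepsilon\}$. For small $\varepsilon\neq0$, the market $(\{\mu\},A_\varepsilon)$ is strict. Its equilibrium plan is $\sigma$ if $\varepsilon<0$, and is $\sigma'$ with $b$ replaced by $b^\varepsilon$ if $\varepsilon>0$. Under (P4), this gives $v=v'$ at once.

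Assume (P3). Fix a small $\eta>0$ and add to $A_\varepsilon$ all members of $A$ shifted by $\eta$. For sufficiently small $\varepsilon>0$, the unique best element at $y$ is then $a(y)^\eta$. Hence
$$v\le V(\{\mu\},A_\varepsilon)\le\Phi\big((\mu\otimes a)^\eta\big).$$
Letting $\varepsilon\downarrow0$ and then $\eta\downarrow0$ gives $v=v'$.

Assume (P2). Comparing the two plans in $(\{\mu\},A_\varepsilon)$ as $\varepsilon\to0$ from each side gives $\mathcal W(\sigma)=\mathcal W(\sigma')$. The function $h(z)=\max_{\nu\in A\cup\{b\}}\Phi(\nu^z)$ is an increasing bijection of $\mathbb R$. For $\tau\in\{\sigma,\sigma'\}$ with value $v_\tau$, we claim:

1. if $h(z)<v_\tau$, then $\mathcal W(\tau)\ge\mathcal W(\delta_z,\nu)$ for every $\nu\in A\cup\{b\}$;
2. if $h(z)>v_\tau$, then $\mathcal W(\tau)\le\mathcal W(\delta_z,\nu)$ for some $\nu\in A\cup\{b\}$.

To see this, take the market $(\{\mu,\delta_z\},A_\varepsilon)$ with the sign of $\varepsilon$ that selects $\tau$. Break any tie at $z$ by raising one best element by less than $|\varepsilon|$, and by so little that the rankings of the best elements on $\operatorname{supp}\mu$ are preserved. For small $\varepsilon$ this market is strict. Its equilibrium starts with $\mu$ in case 1 and with $\delta_z$ in case 2. The claim follows as $\varepsilon\to0$ along a subsequence.

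Suppose $v\ne v'$. Let $\tau_-$ and $\tau_+$ be the plans with the lower and the higher value. Choose $z_1<z_2$ with $h(z_1)$ and $h(z_2)$ strictly between the two values. Then, for some $\nu$,
$$\mathcal W(\tau_-)\le\mathcal W(\delta_{z_1},\nu)<\mathcal W(\delta_{z_2},\nu)\le\mathcal W(\tau_+).$$
The strict inequality comes from the market $(\{\delta_{z_1},\delta_{z_2}\},\{\nu\})$. This contradicts $\mathcal W(\sigma)=\mathcal W(\sigma')$. ∎

**Lemma A.2.** *Assume (P2), (P3) or (P4). Let $P\sim P'$ and $0<p<1$. Then*
$$(P,R),(P',R)\in O\ \Longrightarrow\ pP+(1-p)R\sim pP'+(1-p)R,\tag{A.1}$$
$$\Phi(P'^{\,y})<\Phi(P^y)\ \Longrightarrow\ pP+(1-p)P^y\sim pP'+(1-p)P^y.\tag{A.2}$$

*Proof.* First let all laws be finitely supported. For (A.1), put $c=\Phi(P)$ and $d=\Phi(R)$. Choose $y\ne0$ with
$$-e(R,c)<y<\min\{e(P,d),e(P',d)\}.$$
Then $\Phi(R^{-y})<c$, while $\Phi(P^y)<d$ and $\Phi(P'^{\,y})<d$. Apply Lemma A.1 with $\mu=p\delta_0+(1-p)\delta_y$, $A=\{P,R^{-y}\}$ and $b=P'$. For (A.2), use the given $y$ and $A=\{P\}$.

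In general, approximate by finitely supported laws $P_i,P_i',R_i$. Shift $P_i'$ by $e(P_i',\Phi(P_i))$, which tends to zero, to restore indifference. The remaining hypotheses are open conditions, and the conclusions pass to the limit. ∎

We say that $f\in C_w$ *represents* $\Phi$ on a set $B$ if, for $Q,Q'\in B$, the relation $Q\sim Q'$ is equivalent to $\langle f,Q\rangle=\langle f,Q'\rangle$. If $B$ is open and nonempty, such an $f$ is nonconstant, because small shifts change $\Phi$. Let $M$ be the vector space of all multiples of differences of elements of $\mathcal P$. The next lemma is a local form of the von Neumann–Morgenstern theorem.

**Lemma A.3.** *Let $B_1,B_2\subset\mathcal P$ be nonempty, convex and open. Suppose that $pP+(1-p)R\sim pP'+(1-p)R$ whenever $0<p<1$, the laws $P\sim P'$ lie in one of these sets, and $R$ lies in the other. Then a single $f\in C_w$ represents $\Phi$ on $B_1$ and on $B_2$.*

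*Proof.* Let $N_i\subset M$ be the span of $\{P'-P:\ P,P'\in B_i,\ P\sim P'\}$. We first show that
$$Q,Q'\in B_2,\quad Q'-Q\in N_1\quad\Longrightarrow\quad Q\sim Q'.\tag{A.3}$$
The difference $Q'-Q$ lies in the span $E$ of finitely many $P_j'-P_j$ with $P_j\sim P_j'$ in $B_1$. Let $\bar P$ be the average of all the $P_j$ and $P_j'$. For small $\varepsilon>0$, put $Q_\varepsilon=(1-\varepsilon)Q+\varepsilon\bar P$ and define $Q'_\varepsilon$ likewise. Both belong to
$$\mathcal S=\{S\in B_2\cap(Q_\varepsilon+E):\ S\ge\eta\bar P\text{ for some }\eta>0\}.$$
This set is convex and open in the finite-dimensional affine space $Q_\varepsilon+E$.

For $S\in\mathcal S$ and small $t>0$, the law $R=(S-tP_j)/(1-t)$ lies in $B_2$. The hypothesis gives $S\sim S+t(P_j'-P_j)$. Exchanging $P_j$ with $P_j'$ gives the same for small $t<0$. So $\Phi$ is constant on each segment in $\mathcal S$ parallel to some $P_j'-P_j$. These directions span $E$, hence $\Phi$ is constant on $\mathcal S$. Letting $\varepsilon\to0$ proves (A.3).

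Every element of $M$ is a multiple of a difference of two elements of $B_2$, as one sees by mixing with a fixed point of $B_2$. Thus (A.3) gives $N_1\subset N_2$, and by symmetry $N_1=N_2=:N$. On each $B_i$, therefore, $Q\sim Q'$ holds exactly when $Q-Q'\in N$.

Since $\Phi$ is not constant on $B_1$, we have $N\ne M$. If $M/N$ had dimension at least two, $B_1$ would contain a nondegenerate triangle on which $\Phi$ is injective. No continuous real function has this property. So $N=\ker\ell$ for a nonzero linear functional $\ell$. Put $\Lambda(P)=\ell(P-\delta_0)$, which is affine on $\mathcal P$.

On $B_1$ we have $\Phi=\chi\circ\Lambda$, with $\chi$ injective on the interval $\Lambda(B_1)$. Restricting to segments shows that $\chi$ is continuous. Hence $\Lambda=\chi^{-1}\circ\Phi$ is continuous on $B_1$. Fix $R\in B_1$. For any given law and small $\varepsilon$, the map $P\mapsto(1-\varepsilon)R+\varepsilon P$ sends a neighborhood of that law into $B_1$. So $\Lambda$ is continuous on $\mathcal P$.

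Let $f(x)=\Lambda(\delta_x)$, a continuous function. If $|f(x_i)|/w(x_i)\to\infty$, put $t_i=1/|f(x_i)|$. Then $(1-t_i)\delta_0+t_i\delta_{x_i}\to\delta_0$, while $|\Lambda|=1$ along this sequence, a contradiction. Hence $f\in C_w$, and $\Lambda=\langle f,\cdot\rangle$ by density. ∎

**Lemma A.4.** *Let $f$ represent $\Phi$ near $P\in L_c$. If $g\in C_w$ and $\langle g,\cdot\rangle$ is constant on a neighborhood of $P$ in $L_c$, then $g$ is an affine function of $f$.*

*Proof.* Take $S,S'\in\mathcal P$ with $\langle f,S\rangle=\langle f,S'\rangle$. For small $\varepsilon$, the intermediate value theorem gives $x_\varepsilon\to0$ with $(1-\varepsilon)P^{x_\varepsilon}+\varepsilon S\in L_c$. Since $f$ represents $\Phi$ near $P$, this law remains in $L_c$ when $S$ is replaced by $S'$. Hence $\langle g,S\rangle=\langle g,S'\rangle$. So the kernel of $f$ in $M$ is contained in that of $g$, which proves the claim. ∎

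*Proof of Theorem 3.1.*

**Step 1: sufficiency.** For an expected utility, the equilibrium condition is the Bellman equation. So (P1) holds with $\Psi=U(X_n)$ and $\varphi=U$, and (P2) holds with $\mathcal W=\langle U,\mu\otimes a\rangle$. Property (P4) follows from
$$U(V)=\max_{\mu\in A_1}\sum_y\mu(y)\max_{a\in A_2}\langle U,a^y\rangle .$$

For an additive criterion, let $u_k^*$ be a fixed maximizer of $\Phi$ on $A_k$. Choosing $a$ in period $k$ at wealth $y$, and following $u^*$ afterwards, yields $y+\Phi(a)+\sum_{j>k}\Phi(u_j^*)$. So $u^*$ is an equilibrium with value $x+\sum_k\max_{A_k}\Phi$, which is also the maximum of (3.1). This gives (P1) and (P4). For (P2), take $\mathcal W=\Phi(\mu)+\sum_y\mu(y)\Phi(a(y))$.

Finally, (P1) implies (P3), since $\varphi(V)$ is the maximum of a fixed objective over a set that grows with the menus. From now on we assume (P2), (P3) or (P4).

**Step 2: the cash-additive case.** Apply Lemma A.1 with $A=\{P\}$ and $b=\delta_{\Phi(P)}$. There is a tie at every wealth level, so $\Phi(\mu*P)=\Phi(\mu)+\Phi(P)$ for finitely supported $\mu$ and $P$. By density, $\Phi$ is additive.

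Suppose henceforth that $\Phi$ is not cash-additive. Define the continuous, shift-invariant functions
$$\Delta_{c,d}(P)=e(P,d)-e(P,c).$$
If every $\Delta_{c,d}$ were constant, it would equal its value $d-c$ at $\delta_0$, and $\Phi$ would be cash-additive. Fix any $c,d$ for which $\Delta=\Delta_{c,d}$ is nonconstant.

**Step 3: one local utility for two levels.** A pair $(P,R)\in L_c\times L_d$ lies in $O$ exactly when $\Delta(P)>\Delta(R)$. Call such pairs *sorted*. They exist by shift invariance. By (A.1) and Lemma A.3, each sorted pair has a function that represents $\Phi$ near both of its members.

If $(P,R)$ and $(P',R')$ are sorted and $\Delta(R)\le\Delta(R')$, then $(P',R)$ is sorted too. By Lemma A.4, the three functions agree up to invertible affine maps. So a single $f$ represents $\Phi$ near every member of every sorted pair.

**Step 4: $\langle f,\cdot\rangle$ is constant on $L_c$ and on $L_d$.** Let $\alpha=\inf\Delta$ and $K=\{P\in L_c:\Delta(P)=\alpha\}$, which may be empty. Each point of $L_c\setminus K$ belongs to a sorted pair. So $\langle f,\cdot\rangle$ is locally constant on $L_c\setminus K$.

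To treat $K$, fix $P'\in L_c\setminus K$. For $P\in K$, we have $P^\alpha\in L_d$, the pair $(P',P^\alpha)$ is sorted, and $\Phi(P'^{\,\alpha})<d$. By (A.2),
$$pP+(1-p)P^\alpha\sim pP'+(1-p)P^\alpha .$$
By (A.1), with $P'$ in the role of $R$, the value of the right side does not depend on $P\in K$.

Now fix $P_0\in K$ and an open neighborhood $B$ of $P_0^\alpha$ on which $f$ represents $\Phi$. For a small fixed $p$ and all $P\in K$ near $P_0$, both $P^\alpha$ and $pP+(1-p)P^\alpha$ lie in $B$. The value of each is independent of $P$. Hence so are
$$\langle f,P^\alpha\rangle\qquad\text{and}\qquad p\langle f,P\rangle+(1-p)\langle f,P^\alpha\rangle .$$
It follows that $\langle f,\cdot\rangle$ is locally constant on $K$ in the relative topology.

Both $K$ and $L_c\setminus K$ are separable and metrizable, so $\langle f,\cdot\rangle$ takes only countably many values on $L_c$. It is continuous and $L_c$ is connected, hence it is constant there. Exchanging $c$ with $d$ replaces $\Delta$ by $-\Delta$ and gives the same conclusion on $L_d$.

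**Step 5: all levels.** Call $c$ and $d$ equivalent if $\Delta_{c,d}$ is constant. This is an equivalence relation, because $\Delta_{c,d}+\Delta_{d,d'}=\Delta_{c,d'}$, and it has at least two classes. Steps 3 and 4 attach a function to each inequivalent pair. By Lemma A.4, two pairs that share a level have the same function up to an invertible affine map.

Any two levels are either inequivalent or both inequivalent to a third. So one $f$ serves for all levels. Since $\delta_c\in L_c$, we obtain
$$\langle f,P\rangle=f(\Phi(P))\qquad\text{for all }P\in\mathcal P .$$
Each level contains a law near which $f$ represents $\Phi$. Applying the last identity to small shifts of that law shows that $f$ is locally injective. Hence $f$ is strictly monotone, and $\Phi$ is an expected utility with $U=f$ or $U=-f$. ∎

### A.2 Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* Assume that constraints do not help robustly. Let $\mathcal C$ be the set of laws of $x+\sum_{j\le r}z_jN_j$, where $z_j\neq0$ and the $N_j$ are independent Poisson variables with means $\lambda_j\ge0$. This set is dense among the infinitely divisible laws in $\mathcal P_2$. To see this, approximate the finite measure in Kolmogorov's canonical representation by finitely supported measures on $\mathbb R\setminus\{0\}$ of the same mass, keeping the mean fixed.

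For $\mu\in\mathcal C$, let $I$ be its countable set of atoms, and put
$$k_y(z)=\frac{D(\delta_y,y+z)-D(\delta_y,y)}{D_z(\delta_y,y)},\qquad m_y(z)=D(\mu,y+z)-D(\mu,y).$$
Then $k_y(0)=0$, $k_y'(0)=1$ and $|m_y(z)|\le Cw(y)w(z)$. The last bound justifies dominated convergence in all sums over $I$ below.

**Step 1: a short final window.** Start from wealth $x$ and offer only $\sum_j\lambda_j\delta_{z_j}$ on $[0,1)$, so that $X_1$ has law $\mu$. Offer a finite menu $A$ on $[1,1+\varepsilon)$, and let $T=1+\varepsilon$ with $\varepsilon\le1$. On a grid, $t$ and $t+h$ below are grid dates, and $u(s,y)$ means the choice prescribed for wealth $y$ at the latest grid date up to $s$.

Write $\|\xi\|=\int w\,\mathrm d|\xi|$ and $\gamma_y(a)=a^y-a(\mathbb R)\delta_y$. Jump rates and sizes are bounded. Under any strategy, for $[t,t+h]$ inside the window, paths with two or more jumps therefore contribute $O(h^2w(y))$ in this norm. Thus
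$$\big\|\mathrm{Law}(X_{t+h}\mid X_t=y)-\delta_y-h\gamma_y(\bar a)\big\|\le Ch^2w(y),\tag{A.4}$$
where $\bar a$ is the average of $u(\cdot,y)$ over $[t,t+h]$. In particular, the terminal law from any $(t,y)$ in the window is within $C\varepsilon w(y)$ of $\delta_y$.

Fix $y$. The terminal laws from $(t,y)$ under $u$ and $u^{a,t,h}$ then differ by $h\gamma_y(\bar a-a)$, up to an error of norm $O(h\varepsilon)$. By (3.2),
$$\frac{J(t,y;u)-J(t,y;u^{a,t,h})}{h}=D_z(\delta_y,y)\,\langle k_y,\bar a-a\rangle+o(1)\qquad(\varepsilon\to0),$$
uniformly in $t$, $h$ and $u$.

Let $u$ be an equilibrium, and let $\bar a_y$ be the average of $u(\cdot,y)$ over the whole window. Apply the equilibrium condition at the Lebesgue points of $u(\cdot,y)$, or at the grid dates, and integrate in time. This gives
$$\langle k_y,\bar a_y\rangle\ge\max_{a\in A}\langle k_y,a\rangle-o(1).$$
By (A.4) and (3.2), the value of $u$ is $\Phi(\mu)+\varepsilon\sum_y\mu(y)\langle m_y,\bar a_y\rangle+o(\varepsilon)$.

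Now let $A'\subset A$. By assumption, for each $\varepsilon$ there are equilibria for $A'$ and $A$ such that the value of the first is at most that of the second plus $\varepsilon^2$. Passing to a diagonal subsequence as $\varepsilon\to0$, we obtain
$$\sum_{y\in I}\mu(y)\,\langle m_y,\alpha_y-\alpha_y'\rangle\ge0,\tag{A.5}$$
for some maximizers $\alpha_y$ and $\alpha'_y$ of $\langle k_y,\cdot\rangle$ on the convex hulls of $A$ and $A'$. The first-order value here has the form of the random Strotz model of Dekel and Lipman (2012).

**Step 2: alignment of the selves.** We claim that, for each $y_0\in I$,
$$\sum_{y\in I:\ k_y=k_{y_0}}\mu(y)\,m_y\quad\text{is a multiple of }k_{y_0}.\tag{A.6}$$
Let $\xi=a'-a$ be a difference of finitely supported intensity measures, and put $Z(\xi)=\{y\in I:\langle k_y,\xi\rangle=0\}$. For $s,\eta\in(0,1)$, apply (A.5) to
$$A'=\{a+s\delta_\eta,\ a'\},\qquad A=A'\cup\{a'+2s\delta_\eta\}.$$
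Let $s\downarrow0$. If $y\notin Z(\xi)$, then $\alpha_y-\alpha_y'\to0$. If $y\in Z(\xi)$ and $k_y(\eta)>0$, then $\alpha_y-\alpha'_y\to\xi$. The remaining terms are bounded by $C\sum_{k_y(\eta)\le0}\mu(y)w(y)$, which vanishes as $\eta\downarrow0$ because $k_y'(0)=1$. Applying the resulting inequality to $\xi$ and to $-\xi$ gives
$$\sum_{y\in Z(\xi)}\mu(y)\langle m_y,\xi\rangle=0.\tag{A.7}$$

Let $I_0=\{y\in I:k_y=k_{y_0}\}$, and suppose $\langle k_{y_0},\xi\rangle=0$. Take a finite set $I_1\subset I\setminus I_0$. By the normalization $k_y'(0)=1$, no $k_y$ with $y\in I_1$ is a multiple of $k_{y_0}$. A real vector space is not a finite union of proper subspaces. So there is a finitely supported $\xi'$ annihilated by $k_{y_0}$ and by none of these $k_y$.

For small $t\ne0$ we then have $I_0\subset Z(\xi+t\xi')\subset I\setminus I_1$. Apply (A.7) to $\xi+t\xi'$, let $t\to0$, and let $I_1$ increase to $I\setminus I_0$. We get $\sum_{I_0}\mu(y)\langle m_y,\xi\rangle=0$, which proves (A.6).

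**Step 3: integration.** Fix the jump sizes $z_j$ and write $\phi(x,\lambda)=\Phi(\mu)$. By (3.2), $\phi$ is $C^1$ on $\mathbb R\times[0,\infty)^r$, with
$$\partial_x\phi=\sum_y\mu(y)m_y'(0)>0,\qquad \partial_{\lambda_j}\phi=\sum_y\mu(y)m_y(z_j).$$
Its level sets are $C^1$ graphs over $[0,\infty)^r$. Hence any $C^1$ function $\psi$ whose gradient is everywhere parallel to that of $\phi$ satisfies
$$\psi(x,\lambda)=\psi(\phi(x,\lambda),0).\tag{A.8}$$

*Case 1: $k_y=k$ for all $y\in\mathbb R$.* By (A.6), $\sum_y\mu(y)m_y$ is a multiple of $k$. Differentiating at $z=0$ identifies the factor as $\partial_x\phi$. So (A.8) applies to $\psi=x+\sum_j\lambda_jk(z_j)$ and gives $\phi=\psi$. Thus $\Phi$ is additive on $\mathcal C$, and by density on all infinitely divisible laws in $\mathcal P_2$.

*Case 2: the $k_y$ are not all equal.* Take any $y_0,y_1$ with $k_{y_0}\ne k_{y_1}$. Let $\mu$ be the law of $y_1+(y_0-y_1)N$, where $N$ is Poisson with mean $\lambda$. The sum in (A.6) omits the atom $y_1$. Dividing it by $\lambda$ and letting $\lambda\downarrow0$ shows that
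$$D(\delta_{y_1},y_0+\cdot)-D(\delta_{y_1},y_0)$$
is a multiple of $k_{y_0}$. So the nonconstant functions $D(\delta_{y_1},\cdot)$ and $D(\delta_{y_0},\cdot)$ are affine functions of each other.

Two points with the same $k_y$ both differ in this respect from some third point. Hence every $D(\delta_y,\cdot)$ is an affine function of $U:=D(\delta_0,\cdot)\in C_w$. Since $D_z(\delta_y,y)>0$ for all $y$, the derivative $U'$ never vanishes and is positive. Moreover,
$$k_y(z)=\frac{U(y+z)-U(y)}{U'(y)}.$$

It follows that $k_y=k_{y'}$ exactly when $y'-y$ belongs to
$$\Sigma=\{h:\ U'(h+\cdot)/U'\text{ is constant}\}.$$
This is a closed proper subgroup of $\mathbb R$, so it is countable. For almost every $(z_1,\dots,z_r)$, no nontrivial integer combination of the $z_j$ lies in $\Sigma$.

For such jump sizes, each sum in (A.6) has a single term. So $D(\mu,\cdot)$ is a nonconstant affine function of $U$, for every $(x,\lambda)$. Then (A.8) applies to $\psi=\langle U,\mu\rangle$ and gives $\langle U,\mu\rangle=U(\Phi(\mu))$. By density, this holds for all infinitely divisible laws in $\mathcal P_2$. ∎

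*Proof of Corollary 3.4.* For an expected utility or an MV criterion, (P1) applied on any grid shows that constraints do not help robustly.

Conversely, suppose that they do not. Put $H=F+G$, so that $H'>0$. The criterion is smooth, with
$$D(P,z)=\frac{F(z)+G'(\kappa_1(P))\,z}{H'(\Phi(P))}.$$
We use the two cases of the preceding proof.

In Case 2, the functions $z\mapsto F(z)+G'(y)z$ are all affine functions of $U$. If $G'$ is not constant, subtracting two of them shows that $U$, and hence $F$, is affine. So $F$ or $G$ is affine. If $F$ is affine, then $\Phi$ is the mean. If $G$ is affine, then $\Phi$ is the expected utility given by $H$.

In Case 1, differentiating $k_y=k_0$ twice gives
$$F''(y+z)=\frac{H'(y)}{H'(0)}\,F''(z).$$
If $F$ is affine, $\Phi$ is again the mean. Otherwise, taking the supremum of absolute values over $z$ shows that $H'$ is constant. Hence $F''$ is constant as well. The objective then equals $H(\mathbb E[X])+\tfrac12F''\,\mathbb V[X]$ with $H$ affine and increasing, so $\Phi$ is an MV criterion. ∎
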